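# BOUNDARY HALF-CYLINDERS, OCTANT SHADOWS, AND THE STRONG CHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a Euclidean space. Ernst and Théra proved that the strong conical hull intersection property (strong CHIP) of $(C,D)$ implies the exactness of the inf-convolution $\sigma_C\square\sigma_D$, for every closed convex $D$ meeting $C$, if and only if the boundary of $C$ contains no half-strip. We determine what must be added to the strong CHIP in all the remaining cases. Given $C$ and the intersection $K=C\cap D$, we characterize the sets of linear functionals at which it is enough to check exactness, and those at which it is enough to check that there is no duality gap. In the worst case over $K$, exactness requires no functional, two, or a continuum, according as the largest dimension of an unbounded convex subset of the boundary of $C$ is at most one, two, or at least three. For the duality gap a countably infinite case also occurs, and a continuum is required exactly when some convex subset of the boundary has an affine image containing an octant of $\mathbb R^3$. The lower bounds rest on a description of all the cones $\operatorname{epi}\sigma_C+\operatorname{epi}\sigma_D$ compatible with the strong CHIP and with a prescribed intersection in the boundary of $C$.

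**Key words.** strong conical hull intersection property, exact infimal convolution, duality gap, asymptote, barrier cone, bounded linear regularity

**AMS subject classifications.** 90C46, 90C25, 52A20, 49N15

## 1. Introduction.

We measure the distance between two properties of a pair $(C,D)$ of closed convex subsets of a Euclidean space $X$. Throughout, convex sets are nonempty, and so is the intersection $K=C\cap D$. The first property is the *strong CHIP* [4], which requires of the normal cones that

$$N_K(x)=N_C(x)+N_D(x)\qquad\forall x\in K.\tag{1.1}$$

The second involves the support functions $\sigma_C(y)=\sup_{x\in C}x\cdot y$ and $\sigma_D$. Their inf-convolution

$$\sigma_C\square\sigma_D(y)=\inf_{z\in X}\big(\sigma_C(z)+\sigma_D(y-z)\big)\tag{1.2}$$

is *exact* if it is lower semicontinuous and the infimum is attained whenever it is finite.

Formula (1.2) is the dual of the problem of maximizing $x\cdot y$ over $K$, and the lower semicontinuous hull of $\sigma_C\square\sigma_D$ is $\sigma_K$. We say that the pair has a *gap at* $y$ if $\sigma_C\square\sigma_D(y)>\sigma_K(y)$. It is *exact at* $y$ if it has no gap at $y$ and the infimum in (1.2), when finite, is attained. Thus exactness means exactness at every $y$, and lower semicontinuity means that there is no gap.

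By a theorem of Moreau [10], exactness implies the strong CHIP. The converse holds for cones (Bauschke, Borwein, and Li [1]; Burachik and Jeyakumar [3]). More generally, it holds when every linear functional bounded above on $K$ attains its supremum there (see Li, Ng, and Pong [8]). Ernst and Théra [5] found all the sets $C$ for which it holds with every $D$. They are the sets whose boundary $\operatorname{bd}C$ contains no half-strip, that is, no convex hull of two disjoint parallel half-lines. When there is such a half-strip, they construct a set $D$ and a functional at which the infimum in (1.2) is not attained.

For an individual pair, exactness is equivalent to the closedness of $\operatorname{epi}\sigma_C+\operatorname{epi}\sigma_D$, and the absence of gaps can be expressed through $\varepsilon$-subdifferentials; see Borwein, Burachik, and Yao [2]. Closedness of this kind has been analyzed by means of faces by Pataki [11] and by Liu and Pataki [9]. These criteria do not address the following question: *once the strong CHIP is known, at which functionals, and at how many, does duality remain to be checked?*

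To make the question precise, fix closed convex sets $K\subset C$. Let $\mathcal D(C,K)$ be the family of closed convex sets $D$ such that $C\cap D=K$ and $(C,D)$ has the strong CHIP. We call $T\subset X$

- an *exactness test* for $(C,K)$ if, for every $D\in\mathcal D(C,K)$, exactness at the points of $T$ implies exactness;
- a *gap test* for $(C,K)$ if, for every $D\in\mathcal D(C,K)$, the absence of gaps on $T$ implies the absence of gaps on $X$.

Let $\tau_{\rm ex}(C)$ be the least cardinal $\kappa$ such that, for every $K$, there is an exactness test with at most $\kappa$ elements. Define $\tau_{\rm gap}(C)$ in the same way. The theorem of [5] describes the sets with $\tau_{\rm ex}(C)=0$.

Our main result (Theorem 4.3) computes both numbers for every $C$. Let $d(C)$ be the largest dimension of an unbounded convex subset of $\operatorname{bd}C$, with $d(C)=0$ if there is none. A boundary half-strip exists precisely when $d(C)\ge2$. Say that $C$ has an *octant shadow* if $\pi(F)\supset\mathbb R^3_+$ for some convex set $F\subset\operatorname{bd}C$ and some affine map $\pi:X\to\mathbb R^3$. Both numbers are $0$ when $d(C)\le1$, and both are $2$ when $d(C)=2$. When $d(C)\geq3$, the number $\tau_{\rm ex}(C)$ is the cardinality $\mathfrak c$ of the continuum, while $\tau_{\rm gap}(C)$ is $\mathfrak c$ or $\aleph_0$ according as $C$ has an octant shadow or not.

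Section 2 gives sufficient conditions for a set to be a test and deduces the upper bounds. In section 3 we describe, for $K\subset\operatorname{bd}C$, all the cones $\operatorname{epi}\sigma_C+\operatorname{epi}\sigma_D$ with $D\in\mathcal D(C,K)$ (Theorem 3.1). It follows that the conditions of section 2 are also necessary (Theorem 3.3). In particular, this settles the converse of Moreau's theorem for each intersection separately. The last section contains the lower bounds, the main result, and examples.

## 2. Sufficient sets of test functionals.

We identify $(y,r)\in X\times\mathbb R$ with the affine function $\ell(x)=x\cdot y-r$, whose gradient is $\nabla\ell=y$. For a closed convex set $K$, put

$$E(K)=\operatorname{epi}\sigma_K=\{\ell:\ell\le0\text{ on }K\},$$

$$A(K)=\{\ell\in E(K):\ell(x)=0\text{ for some }x\in K\}.$$

Let $B(K)=\{y:\sigma_K(y)<+\infty\}$ be the barrier cone. For $y\in B(K)$ write $\ell_y=(y,\sigma_K(y))$, and for $S\subset X$ write $\widehat S=\{\ell_y:y\in S\cap B(K)\}$. Finally, set $M(C,D)=E(C)+E(D)$. This convex cone contains the constant function $-1$, and

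$$\sigma_C\square\sigma_D(y)=\inf\{r:(y,r)\in M(C,D)\}.\tag{2.1}$$

The pair is exact at $y\in B(K)$ if and only if $\ell_y\in M(C,D)$. Moreover,

$$(C,D)\text{ has the strong CHIP}\iff A(K)\subset M(C,D).\tag{2.2}$$

Indeed, if a sum of elements of $E(C)$ and $E(D)$ vanishes at a point of $K$, then both terms vanish there.

We use three standard facts. Here $\operatorname{cone}S$ is the convex cone generated by $S$, and $\operatorname{ri}$ denotes the relative interior.

- **(F1)** If $D$ meets the interior of $C$, then $M(C,D)=E(C\cap D)$ [12, Corollary 16.4.1].
- **(F2)** If $y\in\operatorname{ri}B(K)$, then $\ell_y\in A(K)$ [12, Theorem 23.4 and Corollary 23.5.3].
- **(F3)** If the solution set $Y=\{x:\ell(x)\le0\ \forall\ell\in S\}$ of a family $S$ of affine functions is nonempty, then $E(Y)$ is the closure of $\operatorname{cone}(S\cup\{-1\})$ (the extended Farkas lemma [6, Chapter 3]).

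By (F1), the empty set is a test of both kinds unless $K\subset\operatorname{bd}C$.

Let $L$ be the subspace parallel to the affine hull of $K$. Denote by $\Lambda(K)$ the set of unit vectors $y\in L\cap B(K)$ with the following two properties:

- $\ell_y<0$ on $K$;
- whenever $\ell_y=\ell'+\ell''$ with $\ell',\ell''\in E(K)$, both terms coincide on $K$ with nonnegative multiples of $\ell_y$.

These are the normals to the *extreme asymptotic hyperplanes* of $K$. Let $\Lambda(C,K)$ consist of those $y\in\Lambda(K)$ for which $\ell_y$ does not coincide on $K$ with an element of $E(C)$. For $y\in\Lambda(K)$ put

$$R_y=\{\lambda y+z:\lambda>0,\ z\in L^\perp\}.$$

Then $\widehat{R_y}$ is the set of affine functions which coincide on $K$ with a positive multiple of $\ell_y$.

**PROPOSITION 2.1.** *Let $K\subset C$ be closed and convex. If $T$ meets $R_y$ for every $y\in\Lambda(C,K)$, then $T$ is both an exactness test and a gap test for $(C,K)$.*

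*Proof of Proposition 2.1.* Let $D\in\mathcal D(C,K)$. If the pair is exact on $T$, put $M'=M(C,D)$. If it is only known to have no gap on $T$, put

$$M'=\{\ell:\ell-\varepsilon\in M(C,D)\ \ \forall\varepsilon>0\}.$$

In either case $M'$ is a convex cone containing $E(C)\cup A(K)\cup\widehat T$, and we must prove that $E(K)\subset M'$.

The space $Z$ of affine functions vanishing on $K$ lies in $A(K)$, hence in $M'$. The space of all affine functions is the direct sum of $Z$ and $L\times\mathbb R$. Accordingly $E(K)=Z+E_0$, where $E_0=E(K)\cap(L\times\mathbb R)$. The cone $E_0$ is closed and contains no line, so it is generated by its extreme rays [12, Theorem 18.5].

Let $\ell$ span an extreme ray of $E_0$, and write $\ell=\ell_y-c$ with $c\ge0$. By extremality, either $\ell$ is a negative constant, and then $\ell\in M'$, or $\ell=\ell_y$ with $y\neq0$. In the latter case we may assume that $|y|=1$. If $\ell_y$ belongs to $A(K)$ or to $E(C)+Z$, it belongs to $M'$. Otherwise $y\in\Lambda(C,K)$. Then $M'$ contains an element of $\widehat{R_y}$, and since $Z\subset M'$, it contains $\ell_y$. $\square$

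Gap tests may be much smaller, and they are governed by the faces of the barrier cone. A *face* of $B(K)$ is a convex subcone $G$ such that $y,y'\in B(K)$ and $y+y'\in G$ imply $y,y'\in G$. If $W=G-G$ is its linear span, then $G=B(K)\cap W$. Although $B(K)$ need not be closed, the relative interiors of its faces partition it [12, Theorem 18.2]. Put $K_W=\overline{K+W^\perp}$, so that

$$E(K_W)=E(K)\cap(W\times\mathbb R).$$

**PROPOSITION 2.2.** *Let $K\subset C$ be closed and convex, and let $T\subset X$. Assume that, for every subspace $W$ spanned by a face of $B(K)$,*

$$K_W=\{x:\ell(x)\le0\ \text{ for all }\ell\in E(C)\cup A(K)\cup\widehat T\text{ with }\nabla\ell\in W\}.\tag{2.3}$$

*Then $T$ is a gap test for $(C,K)$.*

*Proof of Proposition 2.2.* Let $D\in\mathcal D(C,K)$ have no gap on $T$, and let $G$ be a face with span $W$. The closure of the convex cone $M_W=M(C,D)\cap(W\times\mathbb R)$ contains all the functions occurring in (2.3). By (F3), this closure is $E(K_W)$. A convex set contains the relative interior of its closure, so by [12, Lemma 7.3],

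$$M_W\supset\operatorname{ri}E(K_W)=\{(y,r):y\in\operatorname{ri}G,\ r>\sigma_K(y)\}.$$

By (2.1) there is no gap on $\operatorname{ri}G$. These relative interiors cover $B(K)$, and no gap is possible outside $B(K)$. $\square$

The next lemma explains the role of the octant.

**LEMMA 2.3.** *If no affine image of the closed convex set $K$ in $\mathbb R^3$ contains $\mathbb R^3_+$, then $B(K)$ has finitely many faces.*

*Proof of Lemma 2.3.* Let $G$ be a face with span $W$, and let $U$ be the largest subspace contained in $\overline G$. We claim that

$$\dim W-\dim U\le2.\tag{2.4}$$

Otherwise, choose a three-dimensional subspace $V\subset W$ with $V\cap U=\{0\}$, and let $K'$ be the orthogonal projection of $K$ on $V$. The closed cone $\overline G\cap V$ contains no line, so its polar cone $P$ in $V$ has nonempty interior in $V$.

Every $y\in V$ which is bounded above on $K'$ lies in $B(K)\cap V=G\cap V$. Hence $P$ is contained in the recession cone of $\overline{K'}$. For $z\in\operatorname{ri}K'$ it follows that $z+P\subset K'$ [12, Corollary 8.3.1]. Since $P$ contains three independent vectors, an affine image of $K$ contains $\mathbb R^3_+$. This contradiction proves (2.4).

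By (2.4), $\overline G$ is the sum of a subspace and a closed convex cone of dimension at most two. It is therefore polyhedral. Consequently $G\setminus\operatorname{ri}G$ is covered by finitely many linear hyperplanes of $W$ which support $\overline G$. Each of them cuts from $G$ a face of $B(K)$ of smaller dimension. By induction on the dimension, every face is a finite union of relative interiors of faces. Apply this to $B(K)$ itself, and recall that distinct faces have disjoint relative interiors. $\square$

**THEOREM 2.4.** *Let $K\subset C$ be closed and convex.*

(i) *There is a set which is a test of both kinds for $(C,K)$ and which is empty if $d(C)\le1$, has at most two elements if $d(C)=2$, and has Hausdorff dimension at most $d(C)-2$ if $d(C)\ge2$.*

(ii) *If $C$ has no octant shadow, then $(C,K)$ has a countable gap test.*

*Proof of Theorem 2.4.* We may assume that $K\subset\operatorname{bd}C$.

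(i) By Proposition 2.1, $\Lambda(K)$ is a test of both kinds. It is empty if $K$ is bounded. Otherwise $\dim L\le d(C)$. Since $B(K)=(B(K)\cap L)+L^\perp$, fact (F2) places $\Lambda(K)$ in the relative boundary of the convex cone $B(K)\cap L$. The relative boundary of a $k$-dimensional convex cone contains no unit vector if $k\le1$, and at most two if $k=2$. For $k\ge2$, its unit vectors form a set of Hausdorff dimension at most $k-2$.

(ii) By Lemma 2.3, $B(K)$ has finitely many faces. For each face $G$, with span $W$, choose a countable set $T_G\subset G$ such that $\widehat{T_G}$ is dense in $\widehat G$. The solution set of $\widehat{T_G}$ is then that of $\widehat G$, namely $K_W$. By Proposition 2.2, the union of the sets $T_G$ is a gap test. $\square$

## 3. Convex sets with a prescribed boundary intersection.

In this section $K$ is a closed convex subset of $\operatorname{bd}C$. Call a set $M\subset X\times\mathbb R$ *admissible* if it is a convex cone, is $\sigma$-compact (a countable union of compact sets), and satisfies

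$$E(C)\cup A(K)\subset M\subset E(K).$$

A sum of two closed sets is $\sigma$-compact. By (2.2), $M(C,D)$ is therefore admissible for every $D\in\mathcal D(C,K)$. We show that it is subject to no other restriction.

### 3.1. Realization of an admissible cone.

The pair $(C,D)$ is *boundedly linearly regular* if, on each bounded set, $\operatorname{dist}(\cdot,C\cap D)$ is at most a constant multiple of $\operatorname{dist}(\cdot,C)+\operatorname{dist}(\cdot,D)$. This property implies the strong CHIP [1].

**THEOREM 3.1.** *Let $K$ be a closed convex subset of $\operatorname{bd}C$. A set $M$ equals $M(C,D)$ for some $D\in\mathcal D(C,K)$ if and only if it is admissible. In that case $D$ may be chosen so that $(C,D)$ is boundedly linearly regular.*

The proof uses one extra direction to encode a $\sigma$-compact convex set by a closed one. This is a classical device in the study of projections of convex sets; compare Klee [7].

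*Proof of Theorem 3.1.* Let $M$ be admissible. There is an affine function $p$, with unit gradient $e$, such that $p\le0$ on $C$ and $p=0$ on $K$. Indeed, if $C$ has interior points, separate them from $K$; otherwise take a hyperplane containing $C$. Thus $p\in E(C)$ and $-p\in A(K)$.

Write $M=\bigcup_{k\ge1}M_k$ with $M_k$ compact. We may enlarge $M_k$ so that it contains the compact subset

$$\{(y,a\cdot y):a\in K,\ |a|\le k,\ y\in N_K(a),\ |y|\le1\}$$

of $A(K)$. Choose $\varepsilon_k>0$ such that $\varepsilon_kM_k$ lies in the ball of radius $2^{-k}$ about the origin. The set $Q=\{0\}\cup\bigcup_k\varepsilon_kM_k$ is compact, and $\mathbb R_+Q=M$. Define

$$q(x)=\max_{\ell\in Q}\ell(x),\qquad D=\{x:q(x)\le p(x)\}.$$

The function $q$ is convex and $\frac12$-Lipschitz, and it vanishes on $K$. Hence $D$ is a closed convex set containing $K$.

Let $x\in X$, let $a$ be its nearest point in $K$, and let $k\ge|a|$. Since $x-a\in N_K(a)$, the choice of $M_k$ gives $q(x)\ge\varepsilon_k\operatorname{dist}(x,K)$. Also $p\le\operatorname{dist}(\cdot,C)$ and $q-p\le\frac32\operatorname{dist}(\cdot,D)$. Therefore

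$$\varepsilon_k\operatorname{dist}(x,K)\le\operatorname{dist}(x,C)+\tfrac32\operatorname{dist}(x,D).\tag{3.1}$$

This shows that $C\cap D=K$. One value of $k$ serves for all $x$ in a bounded set, so (3.1) also gives bounded linear regularity.

It remains to compute $M(C,D)$. The set $D$ is the solution set of the compact family $S=(Q-p)\cup\{-1\}$. Every $\ell\in Q-p$ satisfies $e\cdot\nabla\ell\le-\frac12$. The only convex combination of elements of $S$ with zero gradient is thus $-1$, and $0\notin\operatorname{conv}S$. It follows that $\operatorname{cone}S$ is closed [12, Corollary 9.6.1], and (F3) gives $E(D)=\operatorname{cone}S$.

Since $M$ contains $Q$, $-p$, and $E(C)$, we obtain $M(C,D)\subset M$. Conversely, $Q=p+(Q-p)\subset M(C,D)$, so $M\subset M(C,D)$. The strong CHIP follows from (2.2). $\square$

We can now list all the sets on which the converse of Moreau's theorem can fail.

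**COROLLARY 3.2.** *Let $K$ be a closed convex subset of $\operatorname{bd}C$. A set $S\subset B(K)$ is the set of points at which $(C,D)$ is not exact, for some $D\in\mathcal D(C,K)$, if and only if*

(a) *$\widehat S$ is a $G_\delta$ set, is invariant under multiplication by positive scalars, and is disjoint from $E(C)\cup A(K)$;*

(b) *whenever $\ell',\ell''\in E(K)$ and $\ell'+\ell''\in\widehat S$, at least one of $\ell',\ell''$ belongs to $\widehat S$.*

*In that case $D$ may be chosen so that there is no gap.*

*Proof of Corollary 3.2.* Conditions (a) and (b) say precisely that $E(K)\setminus\widehat S$ is admissible. This set contains the strict epigraph $E_-=\bigcup_k(E(K)-1/k)$ of $\sigma_K$. If it is admissible, Theorem 3.1 provides a set $D$ with no gap, for which exactness fails on $S$ and nowhere else.

Conversely, if $S$ arises from $D$, then $E(K)\setminus\widehat S=M(C,D)\cup E_-$. This set is admissible, because $E_-$ is $\sigma$-compact and $E_-+E(K)\subset E_-$. $\square$

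### 3.2. Characterization of the tests.

**THEOREM 3.3.** *Let $K$ be a closed convex subset of $\operatorname{bd}C$, and let $T\subset X$.*

(i) *$T$ is an exactness test for $(C,K)$ if and only if it meets $R_y$ for every $y\in\Lambda(C,K)$.*

(ii) *$T$ is a gap test for $(C,K)$ if and only if (2.3) holds for every subspace $W$ spanned by a face of $B(K)$.*

*In particular, the strong CHIP implies exactness for all $D$ with $C\cap D=K$ if and only if $\Lambda(C,K)=\emptyset$.*

*Proof of Theorem 3.3.* Sufficiency was proved in Propositions 2.1 and 2.2.

(i) Suppose that $T$ misses $R_y$, where $y\in\Lambda(C,K)$. The set $\widehat{R_y}$ is a relatively open half of a subspace, hence a $G_\delta$ set. It misses $E(C)\cup A(K)$ by the definition of $\Lambda(C,K)$. It satisfies condition (b) of Corollary 3.2 by the extremality of $\ell_y$. That corollary gives $D\in\mathcal D(C,K)$ for which exactness holds on $T$ and fails on $R_y$.

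(ii) Suppose that (2.3) fails for the span $W$ of a face $G$. Then some $z\notin K_W$ belongs to the right-hand side of (2.3). Put

$$M=\{\ell\in E(K):\nabla\ell\notin W\ \text{ or }\ \ell(z)\le0\}.\tag{3.2}$$

If $\ell,\ell'\in M$ and $\nabla(\ell+\ell')\in W$, then both gradients lie in the face $G$, so $(\ell+\ell')(z)\le0$. Thus $M$ is a convex cone. It is the union of a relatively open and a closed subset of $E(K)$, so it is $\sigma$-compact. By the choice of $z$, it contains $E(C)\cup A(K)\cup\widehat T$.

Theorem 3.1 gives $D\in\mathcal D(C,K)$ with $M(C,D)=M$, and this pair has no gap on $T$. Separating $z$ from $K_W$, we find $y\in W$ with $z\cdot y>\sigma_K(y)$. By (2.1) and (3.2), $\sigma_C\square\sigma_D(y)=z\cdot y$. Hence there is a gap at $y$. $\square$

All the sets $D$ used here come from Theorem 3.1. Consequently, *the tests remain the same if the strong CHIP is replaced by bounded linear regularity in their definition.*

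## 4. Convex sets with boundary half-cylinders or octant shadows.

It remains to find intersections $K$ for which the tests are as large as possible.

### 4.1. Boundary half-cylinders.

Ernst and Théra [5] place a planar set with two parallel asymptotes inside a half-strip. We use a rotationally symmetric version of that idea.

**PROPOSITION 4.1.** *Assume that $d(C)\ge2$. There is a closed convex set $K\subset\operatorname{bd}C$ such that every test of either kind has at least two elements, and every exactness test has Hausdorff dimension at least $d(C)-2$. If $d(C)\ge3$, every exactness test for this $K$ has cardinality $\mathfrak c$, and every gap test is infinite.*

*Proof of Proposition 4.1.* Put $m=d(C)-1$. The boundary of $C$ contains an unbounded closed convex set of dimension $m+1$. Such a set has a recession direction and contains a ball of its affine hull. After a translation and a homothety, which do not affect tests, we may therefore assume that

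$$\{(s,v):s\ge0,\ |v|\le2\}\subset\operatorname{bd}C,$$

where $(s,v)\in\mathbb R\times\mathbb R^m$ are orthonormal coordinates on a subspace $L$. For $y\in X$, denote by $(y_s,y_v)$ its projection on $L$. Set

$$K=\{(s,v)\in L:s\ge1,\ |v|\le1-1/s\}.$$

This closed convex set has affine hull $L$. Its barrier cone is the half-space $\{y_s\le0\}$, of which the hyperplane $W=\{y_s=0\}$ is a face. For $y\in W$ we have $\sigma_K(y)=|y_v|$, and the supremum is attained only if $y_v=0$.

We claim that $(0,\omega)\in\Lambda(C,K)$ for every unit vector $\omega\in\mathbb R^m$. The corresponding function $\omega\cdot v-1$ is negative on $K$. Suppose that it equals $\ell'+\ell''$ with $\ell',\ell''\in E(K)$. The coefficients of $s$ in $\ell'$ and $\ell''$ are nonpositive and have sum zero, so they vanish. On $L$, both terms are then affine functions of $v$ which are nonpositive on the unit ball and vanish at $\omega$. Hence they are nonnegative multiples of $\omega\cdot v-1$. Finally, an affine function equal to $\omega\cdot v-1$ on $K$ takes the value $1$ at $(0,2\omega)\in C$, so it is not in $E(C)$. The claim follows.

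By Theorem 3.3(i), the locally Lipschitz map $y\mapsto y_v/|y_v|$ sends a subset of any exactness test onto the unit sphere of $\mathbb R^m$. This proves the assertions on exactness tests.

Now let $T$ be a gap test. Take $z=(0,\rho\omega)$ with $|\omega|=1$ and $1<\rho\le2$. Then $z\in C$ and $z\notin K_W$. The elements of $E(C)$ are nonpositive at $z$, and the elements of $A(K)$ with gradient in $W$ vanish on $L$. By Theorem 3.3(ii), some $y\in T\cap W$ must satisfy $\rho\,\omega\cdot y_v>|y_v|$. Letting $\rho\downarrow1$, we see that the directions $y_v/|y_v|$, for $y\in T$ with $y_v\neq0$, are dense in the unit sphere of $\mathbb R^m$. Thus $T$ has at least two elements, and it is infinite if $m\ge2$. $\square$

### 4.2. Octant shadows.

**PROPOSITION 4.2.** *If $C$ has an octant shadow, there is a closed convex set $K\subset\operatorname{bd}C$ for which every gap test has cardinality $\mathfrak c$.*

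*Proof of Proposition 4.2.* Let $F$ and $\pi$ be as in the definition of an octant shadow; we may take $F$ closed. A circular cone is contained in a linear image of the octant. After composing $\pi$ with an automorphism of $\mathbb R^3=\mathbb R\times\mathbb R^2$, we may thus assume that

$$\pi(F)\supset\Gamma=\{(s,v):2s\ge|v|\}.$$

Put

$$H=\Big\{(s,v):s\ge\sqrt{1+|v|^2}\Big\}\subset\Gamma,\qquad K=F\cap\pi^{-1}(H).$$

The map $\pi$ is onto, and an affine function bounded above on $\pi^{-1}(H)$ factors through $\pi$. Since $F$ meets the interior of $\pi^{-1}(H)$, fact (F1) yields

$$E(K)=E(F)+\{h\circ\pi:h\in E(H)\}.\tag{4.1}$$

For a unit vector $\omega\in\mathbb R^2$, let $h_\omega(s,v)=\omega\cdot v-s$. Its supremum on $H$ is $0$ and is not attained. Its gradient spans an extreme ray of the circular cone $B(H)=\{(-a,w):a\ge|w|\}$. Hence

$$E_\omega=\{h\in E(H):\nabla h\text{ is not a positive multiple of }\nabla h_\omega\}$$

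is a $\sigma$-compact convex cone containing $A(H)$. Define

$$M_\omega=E(F)+\{h\circ\pi:h\in E_\omega\}.$$

This is a $\sigma$-compact convex cone, and $E(C)\subset E(F)\subset M_\omega\subset E(K)$. If $\ell\in A(K)$ is written as $f+h\circ\pi$ according to (4.1), both terms vanish at a point of $K$ where $\ell$ does. Then $h\in A(H)$, and $\ell\in M_\omega$. So $M_\omega$ is admissible, and Theorem 3.1 gives $D_\omega\in\mathcal D(C,K)$ with $M(C,D_\omega)=M_\omega$.

We show that $(C,D_\omega)$ has a gap. Suppose that, for some real $c$,

$$(h_\omega-c)\circ\pi=f+h\circ\pi,\qquad f\in E(F),\quad h\in E_\omega.$$

Then $h'=h_\omega-c-h$ is nonpositive on $\pi(F)$, hence on $\Gamma$ and on $H$. The gradients of $h$ and $h'$ lie in $B(H)$ and have sum $\nabla h_\omega$, so both are nonnegative multiples of $\nabla h_\omega$. As $h\in E_\omega$, it follows that $h$ is constant. Thus $h_\omega$ is bounded above on $\Gamma$, which is false, since $h_\omega(t,2t\omega)=t$. By (2.1), $\sigma_C\square\sigma_{D_\omega}$ equals $+\infty$ at $\nabla(h_\omega\circ\pi)$, where $\sigma_K$ is finite.

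On the other hand, fix $y\in B(K)$ and one decomposition $\ell_y=f+h\circ\pi$ given by (4.1). The function $h$ belongs to $E_\omega$ for all $\omega$ with at most one exception. So at most one of the pairs $(C,D_\omega)$ has a gap at $y$. A gap test must detect a gap of each of these pairs, and therefore has cardinality $\mathfrak c$. $\square$

### 4.3. The main result.

**THEOREM 4.3.** *Every closed convex subset $C$ of a Euclidean space falls in exactly one row of the following table.*

| Boundary of $C$ | $\tau_{\rm ex}(C)$ | $\tau_{\rm gap}(C)$ |
|---|:---:|:---:|
| $d(C)\le1$ (no half-strip) | $0$ | $0$ |
| $d(C)=2$ | $2$ | $2$ |
| $d(C)\ge3$, no octant shadow | $\mathfrak c$ | $\aleph_0$ |
| octant shadow | $\mathfrak c$ | $\mathfrak c$ |

*If $d(C)\ge2$, then for every closed convex $K\subset C$ there is an exactness test of Hausdorff dimension at most $d(C)-2$, and for some $K$ there is none of smaller dimension. All these statements remain true if bounded linear regularity replaces the strong CHIP in the definition of the tests.*

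*Proof of Theorem 4.3.* A convex set whose affine image contains an octant is unbounded and has dimension at least three. The four cases are therefore exclusive, and they are clearly exhaustive. The upper bounds follow from Theorem 2.4 and from the fact that $X$ is always a test. The lower bounds are Propositions 4.1 and 4.2. The last assertion was noted after Theorem 3.3. $\square$

The distinction between the first row and the others, for $\tau_{\rm ex}$, is the theorem of [5]. The next statement sharpens its negative half: each of the two requirements in the definition of exactness can fail alone, even under bounded linear regularity.

**COROLLARY 4.4.** *If $\operatorname{bd}C$ contains a half-strip, there are boundedly linearly regular pairs $(C,D_1)$ and $(C,D_2)$ with the following properties. The function $\sigma_C\square\sigma_{D_1}$ is lower semicontinuous but not exact. The infimum defining $\sigma_C\square\sigma_{D_2}$ is attained whenever it is finite, but this function is not lower semicontinuous.*

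*Proof of Corollary 4.4.* Take $K$ from Proposition 4.1, and apply the two constructions in the proof of Theorem 3.3 with $T=\emptyset$. In the first, Corollary 3.2 supplies a pair without gaps. In the second, the cone (3.2) meets each line $\{y\}\times\mathbb R$ in a closed set. The infimum in (2.1), and hence that in (1.2), is then attained when finite. $\square$

We close with three examples.

*Example 4.5 (asymptotes need not obstruct the converse).* Let

$$K=\{(s,v_1,v_2):s\ge1,\ v_1\le0,\ v_2\le0,\ v_1+v_2\le-1/s\},$$

placed in a three-dimensional subspace of $X$. On that subspace, the functionals bounded above on $K$ are $-as+b_1v_1+b_2v_2$ with $a,b_1,b_2\ge0$. The supremum is attained unless $a=0$ and $b_1,b_2>0$. In that case it is $0$, and the functional is the sum of the nonproportional elements $b_1v_1$ and $b_2v_2$ of $E(K)$. Hence $\Lambda(K)=\emptyset$. By Proposition 2.1, the strong CHIP implies exactness for every pair with intersection $K$, although the attainment condition recalled in the introduction fails.

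*Example 4.6 (the strong CHIP may exclude gaps without giving exactness).* Let $C$ be a half-space of $\mathbb R^4$ with boundary $\mathbb R\times\mathbb R^2$, and let

$$K=\{(s,v):s\ge1,\ |v|\le1,\ v_1\le1-1/s\}\subset\operatorname{bd}C.$$

The argument of Proposition 4.1 shows that $v_1-1$ gives an element of $\Lambda(C,K)$. So exactness fails for some $D\in\mathcal D(C,K)$. On the other hand, $B(K)$ is a closed half-space, whose two faces span $X$ and $W=\{y_s=0\}$. The set $K_X=K$ is the solution set of $A(K)$. The cylinder $K_W=\{(s,v):|v|\le1\}$ is cut from $\operatorname{bd}C$ by the inequalities $\omega\cdot v\le1$ with $|\omega|=1$ and $\omega\ne(1,0)$, all of which belong to $A(K)$. Thus (2.3) holds with $T=\emptyset$, and no $D\in\mathcal D(C,K)$ produces a gap.

*Example 4.7 (dimension and recession cone do not determine $\tau_{\rm gap}$).* Consider the solid half-cylinder $\{s\ge0,\ |v|\le1\}$ and the solid paraboloid $\{s\ge|v|^2\}$ in $\mathbb R\times\mathbb R^3$. Place them in a hyperplane of $\mathbb R^5$, so that each is its own boundary. Both have $d=4$, and they have the same half-line as recession cone. An affine image of the half-cylinder is the sum of a compact set and a half-line or a point, so it contains no octant, and $\tau_{\rm gap}=\aleph_0$. The paraboloid projects onto $\mathbb R^3$, so for it $\tau_{\rm gap}=\mathfrak c$.
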